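# Limits of Binary Encodings for the Robust Learning of $\{0,\dots,n\}$-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Cesa-Bianchi, Haussler, and Long showed that a class of $\{0,\dots,n\}$-valued functions is learnable, also in the robust (agnostic) model, exactly when the binary classes derived from it through a "distinguisher" are learnable. We determine how far this equivalence can be turned into a black-box reduction, one that knows the class only through robust learners for the binary classes and may output any hypothesis. For each fixed family of mappings and each loss, a finite-dimensional condition decides whether error $\alpha\cdot\mathrm{opt}+\beta+\varepsilon$ is attainable with few calls. If it holds, $O(1/\varepsilon^2)$ calls suffice. If it fails, $\Omega(2^d)$ calls are needed on classes of at most $2^d$ functions, even when the binary learners minimize empirical error exactly.

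For the $0$–$1$ loss, every distinguisher attains the factor $\alpha=2-2/(n+1)$ with $\beta=0$. This is optimal for Natarajan's distinguisher, for label trees and, when $n+1$ is a power of two, for the binary representation. Error $\mathrm{opt}+\varepsilon$ is attainable if and only if the $\{0,1\}$-valued mappings and the constants span all real functions of the label. For $0<\beta<1/2$, the least number of mappings that permits error $\mathrm{opt}+\beta+\varepsilon$ lies between $\ln(\beta(n+1))/(3\beta)-1$ and $O(\beta^{-1}\log(1/\beta)\log(n+1))$.

## 1. INTRODUCTION

A standard way to learn a function with many values is to encode each value by bits and to learn the bits. Ben-David, Cesa-Bianchi, Haussler, and Long [3] identified the encodings that preserve learnability. They consider families $\Psi$ of mappings from $\{0,\dots,n\}$ to $\{0,1,*\}$, and call $\Psi$ a *distinguisher* if any two labels receive different bits from some member. For a distinguisher, a class $\mathcal F$ is learnable exactly when all the classes $\psi_{\mathcal F}=\{\psi\circ f:f\in\mathcal F\}$, $\psi\in\Psi$, are learnable [3, Theorem 20]. In that case $\mathcal F$ is also robustly learnable under every loss [3, Theorems 21 and 25]. As far as these theorems can tell, one distinguisher is as good as another.

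With noise-free data the equivalence comes with an algorithm: call one learner for each bit, and decode. The robust statement is proved through uniform convergence, and the resulting learner searches $\mathcal F$ itself. It is natural to ask whether it can be improved to a reduction in which robust learners for the classes $\psi_{\mathcal F}$ do the searching.

An obstacle appears with four labels written as two bits. Suppose the label $y$ is uniform, and some $f\in\mathcal F$ returns either $y$ or its bitwise complement, with equal probability. Then $f$ has error $1/2$, while guessing has error $3/4$. Yet each bit of $f$ is independent of $y$, so no binary learner has a reason to prefer it to any other candidate.

Our main result (Theorem 11) is that examples of this kind are the only obstacle, and that they cannot be circumvented. For every $\Psi$ and every loss, they determine exactly which guarantees $\alpha\cdot\mathrm{opt}+\beta+\varepsilon$ a reduction can give with few calls. Any better guarantee costs as many calls as there are functions in the class, up to a factor of $O(|\Psi|)$. The result concerns the number of calls made by black-box reductions. It does not assert that any particular class is computationally hard.

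For the $0$–$1$ loss, the families then fall into three groups. Those that are not distinguishers give no finite approximation factor. Those that satisfy a linear spanning condition give the factor $1$. All others give a factor greater than $1$ and at most $2-2/(n+1)$, and several familiar encodings meet this worst value. In particular, error $\mathrm{opt}+\varepsilon$ requires $n$ binary problems, although $\lceil\log_2(n+1)\rceil$ suffice without noise. If a fixed additive error $\beta>0$ is tolerated, the number is logarithmic again.

Reductions through codes have a large literature, beginning with [12] and, for codes with null entries, [1]. For a binary code, the analysis of nearest-codeword decoding gives a factor equal to twice the ratio of the largest to the smallest distance between codewords. The consistency and regret results of [5, 18, 22] compare the binary and the multi-valued hypotheses with Bayes optimal predictors. Our binary learners compete only with $\psi_{\mathcal F}$, and this changes the answer. Label trees support a consistent reduction in the sense of [5], but here they have the worst factor of any distinguisher.

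Other work treats the statistical properties of classes built from codes [9], optimal sample sizes [21], distinguishers in computable learning [14], and learning from oracles for the multi-valued class itself [11]. The closest positive result is that of Gopalan, Hu, Kim, Reingold, and Wieder [13]. For binary outcomes, they minimize arbitrary bounded losses using agnostic learners for functions of the level sets of a class. The sufficiency of our spanning condition is the natural analogue of their result, and our reduction borrows their use of simulated labels. We know of no earlier lower bound or characterization for the reductions studied here.

Section 2 contains the combinatorial results. Section 3 proves the lower bound and the matching reduction. Section 4 draws the consequences for particular losses and encodings, and Section 5 lists open problems. The construction of small distinguishers is in the Appendix.

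## 2. HIDDEN CHANNELS

Let $n\ge1$, $Y=\{0,\dots,n\}$ and $k=n+1$. Let $\Psi$ be a family of $r\ge1$ mappings from $Y$ to $\{0,1,*\}$. A *loss* is a function $l:Y^2\to[0,1]$, where $l(a,y)$ is the cost of predicting $a$ when the label is $y$. The $0$–$1$ loss is $[a\ne y]$. Here $[\,\cdot\,]$ denotes the indicator of a statement, and $z^+=\max\{z,0\}$.

For a distribution $\nu$ on $Y$ and $\psi\in\Psi$, let $I_\psi(\nu)$ be the closed interval from $\nu(\psi=1)$ to $\nu(\psi\ne0)$. It is a single point when $\psi$ is $\{0,1\}$-valued.

A *channel* is a family $\mu=(\mu_y)_{y\in Y}$ of distributions on $Y$. We think of $\mu_y$ as the distribution of a prediction when the label is $y$. The channel is *hidden from $\Psi$* if there is $\theta\in[0,1]^\Psi$ such that

$$\theta_\psi\in I_\psi(\mu_y)\qquad\text{for all }\psi\in\Psi,\ y\in Y.$$

For a distribution $p$ on $Y$, the loss of the channel and the loss of the best constant are

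$$l(p,\mu)=\sum_{y,a}p(y)\mu_y(a)l(a,y),\qquad L(p)=\min_{a}\sum_y p(y)l(a,y).$$

Let $\alpha\ge1$ and $\beta\ge0$. We call $(\alpha,\beta)$ *admissible* for $\Psi$ and $l$ if

$$L(p)\le\alpha\, l(p,\mu)+\beta\qquad\text{for every }p\text{ and every hidden }\mu. \tag{1}$$

For the $0$–$1$ loss we have $L(p)=1-\max_y p(y)$ and $l(p,\mu)=1-\sum_y p(y)\mu_y(y)$. For this loss, let $\mathrm{ratio}(\Psi)$ be the least $\alpha$ for which $(\alpha,0)$ is admissible, or $\infty$ if there is none. Let $\mathrm{gap}(\Psi)$ be the least $\beta$ for which $(1,\beta)$ is admissible.

### 2.1. Examples

Call $\Psi$ *spanning* if its $\{0,1\}$-valued members, together with the constant function $1$, span $\mathbf R^Y$. A condition of this kind was used by Gurvits [15] to extend Sauer's lemma. Call two distinct labels *opposite* if no $\psi\in\Psi$ sends both to $0$ or both to $1$.

- The family $\Psi_G$ of indicators of single labels, which defines the graph dimension, is spanning. So is the family $\Psi_P$ of thresholds, which defines the pseudo-dimension.
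- In Natarajan's family $\Psi_N$, each mapping sends one label to $1$, another to $0$, and the rest to $*$. Any two labels are opposite.
- The family $\Psi_L$ consists of the digits of the binary representation. If $k$ is a power of two, each label is opposite to its complement. The same holds for any binary code closed under complementation.
- A *label tree* is a full binary tree with leaf set $Y$. Each internal node gives a mapping that is $0$ below its left child, $1$ below its right child, and $*$ elsewhere. Labels on different sides of the root are opposite.

### 2.2. Elementary Properties

The first lemma explains the word "hidden."

**LEMMA 1.** *Let $\mu$ be hidden and let $p$ be a distribution on $Y$. There are random variables $y$, $a$ and bits $(b_\psi)_{\psi\in\Psi}$ such that $y\sim p$, the law of $a$ given $y$ is $\mu_y$, $b_\psi=\psi(a)$ whenever $\psi(a)\neq *$, and each single $b_\psi$ is independent of $y$.*

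*Proof.* Draw $y$ and $a$. If $\psi(a)=*$, let $b_\psi=1$ with probability $(\theta_\psi-\mu_y(\psi=1))/\mu_y(\psi=*)$, which lies in $[0,1]$. Then $\Pr(b_\psi=1\mid y)=\theta_\psi$ for every $y$. ∎

We also need to measure how far a channel is from being hidden. For $\theta\in\mathbf R^\Psi$ let

$$V(\nu,\theta)=\sum_{\psi}\mathrm{dist}(\theta_\psi,I_\psi(\nu))=\sum_\psi\Big((\nu(\psi=1)-\theta_\psi)^++(\theta_\psi-\nu(\psi\ne0))^+\Big),$$

$$D(p,\mu)=\min_{\theta}\sum_y p(y)V(\mu_y,\theta).$$

The minimum is attained in $[0,1]^\Psi$, and it is $0$ for a hidden channel. We call $H\ge0$ a *stability constant* for $(\alpha,\beta)$ if

$$L(p)\le\alpha\, l(p,\mu)+\beta+H\,D(p,\mu)\qquad\text{for every }p\text{ and every channel }\mu. \tag{2}$$

**LEMMA 2.** *Let $\nu=\sum_y p(y)\mu_y$. There is $\theta'\in\prod_\psi I_\psi(\nu)$ with $\sum_y p(y)V(\mu_y,\theta')\le2D(p,\mu)$.*

*Proof.* Let $\theta$ attain $D(p,\mu)$, and let $\theta'_\psi$ be the point of $I_\psi(\nu)$ nearest to $\theta_\psi$. Since $V$ is convex in its first argument, $\|\theta'-\theta\|_1=V(\nu,\theta)\le D(p,\mu)$. Now use $V(\mu_y,\theta')\le V(\mu_y,\theta)+\|\theta'-\theta\|_1$. ∎

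**LEMMA 3.** *A pair $(\alpha,\beta)$ is admissible if and only if it has a stability constant. The constant can be chosen to depend only on $\Psi$ and $\alpha$.*

*Proof.* Clearly (2) implies (1). For the converse we use Hoffman's theorem [17]: for every real matrix $A$ there is $\kappa$ such that, whenever the system $Az\le b$ is solvable, every point $z_0$ is within $\ell_1$ distance $\kappa\|(Az_0-b)^+\|_1$ of a solution.

Given $p$ and $\mu$, take $\nu$ and $\theta'$ from Lemma 2. The distributions $\nu'$ satisfying $\nu'(\psi=1)\le\theta'_\psi\le\nu'(\psi\ne0)$ for all $\psi$ are the solutions of a linear system whose matrix depends only on $\Psi$. The system is solvable, since $\nu$ solves it. Hence for each $y$ there is a solution $\mu'_y$ with $\|\mu'_y-\mu_y\|_1\le\kappa V(\mu_y,\theta')$. The channel $\mu'$ is hidden, and $l(p,\mu')\le l(p,\mu)+2\kappa D(p,\mu)$. Applying (1) to $\mu'$ gives (2) with $H=2\alpha\kappa$. ∎

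The reduction of Section 3 uses the following dual form of (2).

**LEMMA 4.** *Let $H$ be a stability constant for $(\alpha,\beta)$. For every $p$ there are functions $u_\psi,v_\psi:Y\to[0,1]$, $\psi\in\Psi$, with*

$$\sum_y p(y)\big(u_\psi(y)-v_\psi(y)\big)=0\qquad\text{for all }\psi, \tag{3}$$

*such that the function*

$$c(y)=\min_{a}\Big(\alpha\, l(a,y)+H\sum_\psi\big(u_\psi(y)[\psi(a)=1]-v_\psi(y)[\psi(a)\ne0]\big)\Big) \tag{4}$$

*satisfies $\sum_y p(y)c(y)\ge L(p)-\beta$.*

*Proof.* Since $z^+=\max_{0\le u\le1}uz$,

$$D(p,\mu)=\min_{\theta\in\mathbf R^\Psi}\max_{u,v}\sum_{y,\psi}p(y)\Big(u_\psi(y)\big(\mu_y(\psi=1)-\theta_\psi\big)+v_\psi(y)\big(\theta_\psi-\mu_y(\psi\ne0)\big)\Big).$$

By linear programming duality we may exchange the minimum and the maximum. The infimum over $\theta$ is then finite only if (3) holds, and in that case $\theta$ cancels. Thus (2) says that

$$\min_\mu\max_{u,v}\Big(\alpha\, l(p,\mu)+H\sum_{y,\psi}p(y)\big(u_\psi(y)\mu_y(\psi=1)-v_\psi(y)\mu_y(\psi\ne0)\big)\Big)\ge L(p)-\beta,$$

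where $(u,v)$ ranges over the solutions of (3) with values in $[0,1]$. Both variables range over polytopes, and the expression is affine in each. By the minimax theorem, one pair $(u,v)$ works for all $\mu$. For this pair, the minimum over $\mu$ equals $\sum_y p(y)c(y)$. ∎

### 2.3. Distinguishers

**THEOREM 5.** *Consider the $0$–$1$ loss.*

1. *If $\Psi$ is not a distinguisher, then $\mathrm{ratio}(\Psi)=\infty$ and $\mathrm{gap}(\Psi)\ge1/2$.*
2. *If $\Psi$ is a distinguisher, then $\mathrm{ratio}(\Psi)\le2-2/k$ and $\mathrm{gap}(\Psi)\le1/2-1/k$. Moreover, $2$ is a stability constant for $(2-2/k,0)$.*
3. *If $\Psi$ is a distinguisher and every label has an opposite, both bounds in part 2 are equalities.*

*Proof.* (1) Suppose no mapping gives different bits to the distinct labels $y$ and $z$. Let $\mu_z$ be the point mass at $z$, and let all other rows of $\mu$ be the point mass at $y$. This channel is hidden. For $p$ uniform on $\{y,z\}$ we have $l(p,\mu)=0$ and $L(p)=1/2$.

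(2) Take any $p$ and any channel $\mu$, and let $\theta\in[0,1]^\Psi$ attain $D(p,\mu)$. Put

$$w_y=\big(\mu_y(y)-V(\mu_y,\theta)\big)^+,\qquad \Lambda=1-\sum_y p(y)w_y\le l(p,\mu)+D(p,\mu).$$

If $\psi(y)=1$ and $\psi(z)=0$, then $w_y\le\theta_\psi$ and $w_z\le1-\theta_\psi$. Hence $w_y+w_z\le1$ for all $y\ne z$.

If every $w_y$ is at most $1/2$, then $\Lambda\ge1/2$. Otherwise $1/2<w_z\le1$ for some $z$, and

$$\Lambda\ge p(z)(1-w_z)+(1-p(z))w_z\ge\min\{1/2,\,1-p(z)\},$$

because the middle expression is affine in $w_z$. In both cases $\Lambda\ge\min\{1/2,L(p)\}$. Since $L(p)\le1-1/k$, we get $L(p)\le(2-2/k)\Lambda$ and $L(p)\le\Lambda+1/2-1/k$. All claims of part 2 follow.

(3) Let $\mu_y$ be uniform on $y$ and an opposite of $y$. This channel is hidden, with $\theta_\psi=1/2$ for all $\psi$. For uniform $p$ we have $l(p,\mu)=1/2$ and $L(p)=1-1/k$. ∎

**THEOREM 6.** *The following are equivalent:*

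1. *$\Psi$ is spanning.*
2. *The pair $(1,0)$ is admissible for every loss.*
3. *The pair $(1,0)$ is admissible for the $0$–$1$ loss.*

*Proof.* $(1\Rightarrow2)$ The rows of a hidden channel give the same expectation to every function in a spanning set, so they are equal. Then $l(p,\mu)$ is an average of losses of constants, and is at least $L(p)$.

$(2\Rightarrow3)$ This is immediate.

$(3\Rightarrow1)$ Suppose $\Psi$ is not spanning. Choose a nonzero $z\in\mathbf R^Y$ orthogonal to the constants and to all $\{0,1\}$-valued members of $\Psi$. For small $\eta>0$,

$$\mu_y(a)=1/k+\eta\,z(y)z(a)$$

defines a channel. If $\psi$ is $\{0,1\}$-valued, then $\mu_y(\psi=1)$ does not depend on $y$. If $\psi$ takes the value $*$, the interval $I_\psi$ of the uniform distribution has positive length, so its midpoint lies in every $I_\psi(\mu_y)$ when $\eta$ is small. Thus $\mu$ is hidden. For uniform $p$ we have $L(p)-l(p,\mu)=\eta\|z\|_2^2/k>0$. ∎

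### 2.4. The Size of a Distinguisher

Next we show that a small family must have a large gap. The proof adapts the volume argument of Danzer and Grünbaum [10] for antipodal sets, which Naszódi, Szilágyi, and Weiner [19] extended to multiple overlaps. We integrate it over all ratios of dilation.

**THEOREM 7.** *If $\mathrm{gap}(\Psi)\le\beta<1$, then*

$$k(1-\beta)^{r+1}\le r+1.$$

*In particular, $r\ge n$ if $\beta=0$, and $r+1\ge\ln(\beta k)/(3\beta)$ if $0<\beta\le1/2$.*

*Proof.* Let $\phi(y)=([\psi(y)=1])_{\psi\in\Psi}$. Let $K$ be the convex hull of these $k$ points, and let $\rho\le r$ be its dimension. For $\theta\in K$, let $w_y(\theta)$ be the maximum of $\nu(y)$ over the distributions $\nu$ with $\sum_a\nu(a)\phi(a)=\theta$.

For fixed $\theta$, the maximizers form a hidden channel. Applying (1) with $p$ uniform on a nonempty set $U$ gives $\sum_{y\in U}w_y(\theta)\le1+\beta|U|$. Therefore

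$$\sum_y\big(w_y(\theta)-\beta\big)^+\le1\qquad\text{for every }\theta\in K. \tag{5}$$

For $0\le\lambda<1$, the set $\{\theta:w_y(\theta)\ge\lambda\}$ equals $\lambda\phi(y)+(1-\lambda)K$. It occupies a fraction $(1-\lambda)^\rho$ of the $\rho$-dimensional volume of $K$. Averaging (5) over $K$ gives

$$1\ge k\int_\beta^1(1-\lambda)^\rho\,d\lambda\ge k\int_\beta^1(1-\lambda)^r\,d\lambda=\frac{k(1-\beta)^{r+1}}{r+1}.$$

If $\beta\le1/2$, then $1-\beta\ge e^{-2\beta}$. With $z=\beta(r+1)$ we obtain $\beta k\le ze^{2z}\le e^{3z}$. ∎

For $k^{-1/2}\le\beta<1/2$, the next theorem matches this bound up to a factor of $O(\log(1/\beta))$.

**THEOREM 8.** *For every $n\ge1$ and $0<\beta<1/2$ there is a distinguisher $\Psi$ of $O(\beta^{-1}\log(1/\beta)\log k)$ mappings, all $\{0,1\}$-valued, with $\mathrm{gap}(\Psi)\le\beta$. For the $0$–$1$ loss, $2$ is a stability constant for $(1,\beta)$.*

*Proof.* In Appendix A. ∎

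## 3. APPLICATIONS TO LEARNING

To avoid questions of measurability, all domains $X$ are countable. For a distribution $P$ on $X\times Y$ and a nonempty class $\mathcal F$ of functions from $X$ to $Y$, let

$$\mathrm{error}_P(h)=\mathbf E_{(x,y)\sim P}\,l(h(x),y),\qquad \mathrm{opt}=\inf_{f\in\mathcal F}\mathrm{error}_P(f).$$

Write $\psi_f=\psi\circ f$. For a distribution $Q$ on $X\times\{0,1\}$, the error of $g:X\to\{0,1,*\}$ is $Q\{(x,b):g(x)\ne b\}$. Thus $*$ counts as a mistake, as in the agnostic learning of partial concepts [2].

A *robust learner* for $\psi_{\mathcal F}$ with sample size $m$ maps binary samples to functions from $X$ to $\{0,1\}$ and has the following property. For all $Q$, $\varepsilon$ and $\delta$, given $m(\varepsilon,\delta)$ independent examples from $Q$, with probability at least $1-\delta$ its output has error at most $\varepsilon$ above the infimum over $\psi_{\mathcal F}$.

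An *instance* consists of $X$, $\mathcal F$, $P$, $m$ and, for each $\psi\in\Psi$, a robust learner $A_\psi$ for $\psi_{\mathcal F}$ with sample size $m$.

A *$\Psi$-reduction* is a randomized procedure that is told $X$, $m$, $\varepsilon$ and $\delta$. It may draw examples from $P$, in a number bounded by some function of $m$, $\varepsilon$ and $\delta$. It may adaptively *call* the learners on any samples it likes, and it receives the entire function returned. Its own computation is unrestricted, and it outputs some $h:X\to Y$. Unlike in [3], $h$ need not belong to $\mathcal F$. The reduction *achieves* $(\alpha,\beta)$ if, on every instance and for all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathrm{error}_P(h)\le\alpha\cdot\mathrm{opt}+\beta+\varepsilon.$$

Our lower bound uses only instances of a simple form. For $d\ge1$, call an instance *$d$-bounded* if the following hold.

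- The class is a list $f_1,\dots,f_M$, possibly with repetitions, where $M=2^d$.
- For each $\psi$ there are binary functions $g_{\psi,1},\dots,g_{\psi,M}$, where $g_{\psi,j}$ agrees with $\psi_{f_j}$ wherever the latter is not $*$.
- The learner $A_\psi$ returns the $g_{\psi,j}$ with the fewest mistakes on its sample, taking the least $j$ in case of a tie.
- The sample size is $m(\varepsilon,\delta)=\lceil2\varepsilon^{-2}\ln(2M/\delta)\rceil$, which suffices by Hoeffding's inequality.

All the dimensions of [3] are at most $d$ for such a class. When $\psi$ is $\{0,1\}$-valued, $A_\psi$ simply minimizes empirical error over $\psi_{\mathcal F}$.

We call a reduction *economical* if, for each fixed $\varepsilon$ and $\delta$, its worst-case number of calls on $d$-bounded instances is $o(2^d)$. This is much weaker than asking for polynomially many calls.

### 3.1. The Lower Bound

We prove the lower bound against stronger procedures. Let $Z_j=(f_j,(g_{\psi,j})_{\psi\in\Psi})$. A call will reveal the winning index $j$ and all of $Z_j$. The procedure may also spend a call to request $Z_j$ for any index it chooses. With $2^d$ such requests it can search $\mathcal F$ exhaustively.

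Hiding one good index from an optimization oracle is a familiar device; see, e.g., [16]. The difficulty here is that the functions $g_{\psi,j}$ at the hidden index are jointly correlated with the data, so the learners must be analyzed one at a time.

**THEOREM 9.** *Let $\mu$ be hidden from $\Psi$, let $p$ be a distribution on $Y$, let $d,s\ge1$ and let $\eta>0$. There is a random $d$-bounded instance, on a fixed finite domain, with the following property. For any procedure that draws at most $s$ examples and makes at most $q$ calls, the inequalities*

$$\mathrm{error}_P(h)\ge L(p)-\eta\qquad\text{and}\qquad\mathrm{opt}\le l(p,\mu)+\eta$$

*both hold with probability at least $1-\eta-(r+1)q/2^d$.*

*Proof.* Let $X$ have $N\ge\max\{2s/\eta,\,2/\eta^3\}$ points. Independently for each $j\le M$ and $x\in X$, draw

$$\big(y_j(x),\,f_j(x),\,(g_{\psi,j}(x))_{\psi\in\Psi}\big)$$

from the distribution of Lemma 1. Choose $J$ uniformly from $\{1,\dots,M\}$, independently. Let the *labeling* be $y=y_J$, and let $P$ be uniform on $\{(x,y(x)):x\in X\}$. Let $\omega$ consist of the coins of the procedure and the $s$ random points used for its examples.

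For the same $\omega$, $y$, $J$ and $(Z_j)$, we compare two runs. The *full run* is the true one. In the *censored run* the learners minimize over the indices $j\ne J$ only, and a request for $Z_J$ ends the run with output $0$. Define the following events.

- $E_0$: the censored run requests $Z_J$.
- $E_\psi$: the censored run calls $A_\psi$ on a sample for which $J$ is the winner among all $M$ indices.

The runs agree until one of these $r+1$ events first occurs. So their union is exactly the event that the full run sees the index $J$.

Now consider a second experiment, in which the labeling $y$ has independent values with law $p$ and is independent of everything else. There the full run is independent of $J$, and it sees at most $q$ indices. It therefore sees $J$ with probability at most $q/M$. In particular, each of the $r+1$ events has probability at most $q/M$ in the second experiment.

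Fix $\psi$. The events $E_\psi$ and $E_0$ are determined by

$$\big(\omega,\ J,\ y,\ (Z_j)_{j\ne J},\ g_{\psi,J}\big).$$

This tuple has the same law in both experiments, because $g_{\psi,J}$ is independent of $y_J$ by Lemma 1. Hence each event has probability at most $q/M$ in the original experiment too. With probability at least $1-(r+1)q/M$, the output $h$ therefore equals the output $h'$ of the censored run.

Condition on $\omega$, $J$, $(Z_j)_{j\ne J}$ and the labels of the $s$ sample points. This determines $h'$, while the labels of the other points remain independent with law $p$. So $\mathrm{error}_P(h')$ has conditional mean at least $(1-s/N)L(p)\ge L(p)-\eta/2$, and conditional variance at most $1/(4N)$. By Chebyshev's inequality, it is below $L(p)-\eta$ with probability at most $1/(N\eta^2)\le\eta/2$.

Finally, $\mathrm{error}_P(f_J)$ has mean $l(p,\mu)$ and variance at most $1/(4N)$. It exceeds $l(p,\mu)+\eta$ with probability at most $\eta/2$. ∎

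### 3.2. A Matching Reduction

The reduction maintains a simulated distribution of the label at each point, as in [13], and corrects it with the help of the binary learners. The corrections are made by regret minimization, as in the agnostic boosting of [6].

We use the following standard bound [7, Theorem 2.2]. Let $G_1,\dots,G_T:Y\to[-R,R]$. Let $p_1$ be uniform, and let $p_{t+1}(y)$ be proportional to $p_t(y)e^{\lambda G_t(y)}$, where $\lambda=R^{-1}\sqrt{2\ln k/T}$. Then, for every $y$,

$$\frac1T\sum_tG_t(y)\le\frac1T\sum_t\sum_zp_t(z)G_t(z)+R\sqrt{\frac{2\ln k}{T}}. \tag{6}$$

**THEOREM 10.** *Let $H$ be a stability constant for $(\alpha,\beta)$, and let $R=\alpha+2Hr$. There is a $\Psi$-reduction that achieves $(\alpha,\beta)$ with at most $r\lceil32R^2\varepsilon^{-2}\ln k\rceil$ calls.*

*Proof.* Put $T=\lceil32R^2\varepsilon^{-2}\ln k\rceil$, $\gamma=\varepsilon/(4R)$, $\delta'=\delta/(4rT)$ and $m'=m(\gamma,\delta')$.

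In round $t=1,\dots,T$, each $x\in X$ has a distribution $p_{t,x}$ on $Y$, which is uniform for $t=1$. Let $h_t(x)$ be a label attaining $L(p_{t,x})$. Let $u_\psi(x,\cdot)$, $v_\psi(x,\cdot)$ and $c(x,\cdot)$ be given by Lemma 4 for $p_{t,x}$. We suppress their dependence on $t$.

For each $\psi$, draw $\lceil(2m'+8\ln(1/\delta'))/\gamma\rceil$ fresh examples. Turn each example $(x,y)$ into $(x,1)$ with probability $u_\psi(x,y)/2$ and into $(x,0)$ with probability $v_\psi(x,y)/2$. Otherwise discard it. If at least $m'$ examples remain, let $g_\psi$ be the output of $A_\psi$ on the first $m'$. If not, let $g_\psi=0$.

We claim that, given the past, with probability at least $1-2\delta'$,

$$\mathbf E_P\big((u_\psi-v_\psi)g_\psi\big)\ge\mathbf E_P\big(u_\psi[\psi_f=1]-v_\psi[\psi_f\ne0]\big)-2\gamma\qquad\text{for all }f\in\mathcal F. \tag{7}$$

To see this, put $S(g)=\mathbf E_P(u_\psi[g=1]+v_\psi[g=0])$. Adding $\mathbf E_Pv_\psi$ to both sides turns (7) into $S(g_\psi)\ge S(\psi_f)-2\gamma$. Let $\rho=\mathbf E_P(u_\psi+v_\psi)/2$ be the probability of keeping an example.

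If $\rho\le\gamma$, the claim holds because $0\le S\le2\rho$. If $\rho>\gamma$, the Chernoff bound shows that fewer than $m'$ examples remain with probability at most $\delta'$. The retained examples are independent draws from a distribution under which any $g$ has error $1-S(g)/(2\rho)$. So the guarantee of $A_\psi$ gives $S(g_\psi)\ge S(\psi_f)-2\rho\gamma$ for all $f$, except with probability $\delta'$. This proves the claim.

Now define

$$G_t(x,y)=l(h_t(x),y)-c(x,y)+H\sum_\psi\big(u_\psi(x,y)-v_\psi(x,y)\big)g_\psi(x).$$

Since $-Hr\le c\le\alpha+Hr$ and $\alpha\ge1$, we have $|G_t|\le R$. Obtain $p_{t+1,x}$ from $p_{t,x}$ by the exponential update with $G_t(x,\cdot)$.

By (3) and the last assertion of Lemma 4, $\sum_yp_{t,x}(y)G_t(x,y)\le\beta$. Hence (6) gives

$$\frac1T\sum_tG_t(x,y)\le\beta+\frac\varepsilon4\qquad\text{for all }x,y. \tag{8}$$

With probability at least $1-\delta/2$, inequality (7) holds for all $t$ and $\psi$. Assume this, and fix $f\in\mathcal F$. Taking $a=f(x)$ in (4) and applying (7), we find

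$$\mathbf E_PG_t\ge\mathrm{error}_P(h_t)-\alpha\,\mathrm{error}_P(f)-2Hr\gamma.$$

Since $2Hr\gamma\le\varepsilon/4$, comparison with (8) yields

$$\frac1T\sum_t\mathrm{error}_P(h_t)\le\alpha\cdot\mathrm{opt}+\beta+\frac\varepsilon2.$$

Finally, draw $\lceil8\varepsilon^{-2}\ln(4T/\delta)\rceil$ fresh examples and output the $h_t$ of least empirical loss. By Hoeffding's inequality, with probability at least $1-\delta/2$ all $T$ estimates are within $\varepsilon/4$ of the true errors. The output then has error at most $\alpha\cdot\mathrm{opt}+\beta+\varepsilon$. ∎

### 3.3. The Characterization

**THEOREM 11.** *For any family $\Psi$, any loss, and any $\alpha\ge1$ and $\beta\ge0$, the following are equivalent:*

1. *The pair $(\alpha,\beta)$ is admissible.*
2. *Some $\Psi$-reduction achieves $(\alpha,\beta)$ with $O(1/\varepsilon^2)$ calls, the constant depending only on $\Psi$ and $\alpha$.*
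3. *Some economical $\Psi$-reduction achieves $(\alpha,\beta)$.*

*If they fail, there is $\varepsilon>0$ such that, for every $d\ge1$, any $\Psi$-reduction achieving $(\alpha,\beta)$ needs more than $2^d/(4(r+1))$ calls in the worst case on $d$-bounded instances, when run with this $\varepsilon$ and $\delta=1/2$.*

*Proof.* Lemma 3 and Theorem 10 give $(1\Rightarrow2)$, and $(2\Rightarrow3)$ is immediate. It remains to derive the last assertion from the failure of 1.

Choose $p$ and a hidden $\mu$ with $\Delta=L(p)-\alpha\, l(p,\mu)-\beta>0$. Let $\varepsilon=\Delta/2$ and $\eta=\Delta/(4(1+\alpha))\le1/8$. Suppose a reduction makes at most $2^d/(4(r+1))$ calls on every $d$-bounded instance. These instances share the same $m$, so the number of examples it draws is bounded by some $s$. By Theorem 9, with probability at least $5/8$,

$$\mathrm{error}_P(h)-\alpha\cdot\mathrm{opt}-\beta\ge\Delta-(1+\alpha)\eta>\varepsilon.$$

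Hence the reduction fails with probability greater than $1/2$ on some fixed instance. ∎

## 4. FURTHER APPLICATIONS

### 4.1. Approximation Factors

Theorem 5 now gives a second meaning to the notion of a distinguisher.

**COROLLARY 12.** *For the $0$–$1$ loss, some economical $\Psi$-reduction achieves $(\alpha,0)$ with $\alpha<\infty$ if and only if $\Psi$ is a distinguisher. In that case $\alpha=2-2/(n+1)$ is achieved with $O(r^3\varepsilon^{-2}\log(n+1))$ calls. No economical reduction achieves a smaller factor if $\Psi$ is $\Psi_N$, a label tree, or $\Psi_L$ with $n+1$ a power of two.*

*Proof.* Combine Theorems 5, 10 and 11 with Section 2.1. ∎

Minimum distance, the usual measure of the quality of a code, does not control this factor. The first-order Reed–Muller codes have relative distance $1/2$, but they are closed under complementation. They therefore have the same factor as the plain binary representation.

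### 4.2. General Loss Functions

**COROLLARY 13.** *Economical $\Psi$-reductions achieve $(1,0)$ for every loss if and only if $\Psi$ is spanning. If $\Psi$ is not spanning, this already fails for the $0$–$1$ loss.*

*Proof.* Combine Theorems 6 and 11. ∎

For a particular loss, fewer mappings may do. Take $l(a,y)=(a-y)^2/n^2$ and the family $\Psi_L$. A label is a linear combination of its binary digits, so all rows of a hidden channel have the same mean. Replacing every row by $\sum_yp(y)\mu_y$ then leaves $l(p,\mu)$ unchanged, which shows that $l(p,\mu)\ge L(p)$. Thus the binary representation achieves $(1,0)$ for the quadratic loss.

### 4.3. The Number of Binary Problems

Let $r(n,\beta)$ be the least size of a family $\Psi$ for which an economical $\Psi$-reduction achieves $(1,\beta)$ under the $0$–$1$ loss.

**COROLLARY 14.** *We have $r(n,0)=n$. For $0<\beta<1/2$,*

$$\frac{\ln(\beta(n+1))}{3\beta}-1\ \le\ r(n,\beta)\ \le\ O\!\left(\frac{\log(1/\beta)\,\log(n+1)}{\beta}\right).$$

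*The upper bound is attained with a number of calls polynomial in $\log(n+1)$, $1/\beta$ and $1/\varepsilon$.*

*Proof.* The lower bounds follow from Theorems 7 and 11. The family $\Psi_P$ is spanning and has $n$ members. The remaining claims follow from Theorems 8 and 10. ∎

## 5. CONCLUSIONS AND OPEN PROBLEMS

All distinguishers characterize robust learnability, but they differ once the binary learners are required to do the work. For every family of mappings and every loss, hidden channels determine the guarantees available to a black-box reduction. Beyond those guarantees, the binary learners improve on exhaustive search by a factor of at most $O(|\Psi|)$ in the worst case.

We leave three questions. First, we do not know whether the factor $\log(1/\beta)$ in Corollary 14 is needed. Second, we have not determined the best dependence of the number of calls on $\varepsilon$ for an admissible pair. Third, our hard classes are random and are reached through oracles. For a fixed distinguisher that is not spanning, it would be interesting to obtain a separation in running time for an explicit class, under a standard complexity assumption.

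## APPENDIX A: PROOF OF THEOREM 8

Our mappings are indicators of the cells of hash functions. For a distribution $\nu$ on $Y$, let $w(y)$ be the least mass of a cell containing $y$. This is the count-min estimate of $\nu(y)$ [8]. We shall arrange that

$$\sum_{y\in U}w(y)\le1+\beta|U|\qquad\text{for all }\nu\text{ and all }U\subseteq Y. \tag{9}$$

The pointwise bound $w\le\nu+\beta$ would suffice, but deterministic sketches with pointwise guarantees have size quadratic in $1/\beta$; see [20]. We instead use a separate system of hash functions for each scale of $|U|$, and allow a few labels to be badly overestimated. The use of expansion to control such errors comes from sparse recovery [4].

Given $\sigma_1,\dots,\sigma_s:Y\to\{1,\dots,B\}$, a *cell* is a pair $(i,b)$, and it contains the labels $y$ with $\sigma_i(y)=b$. Every label lies in $s$ cells. Let $\Gamma(S)$ be the set of cells that meet $S$. Call $y\in S$ *crowded in $S$* if more than $s/2$ of its cells contain another element of $S$.

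**LEMMA 15.** *Let $t\ge1$ be an integer and $0<\gamma\le1/4$. Put $B=512t$ and $s=\lceil6\gamma^{-1}\log_2k\rceil$. There are $\sigma_1,\dots,\sigma_s$ such that*

(a) *$|\Gamma(S)|\ge(1-\gamma)s|S|$ whenever $|S|\le2\gamma t$;*

(b) *every set $S$ with $|S|\le2t$ has at most $\gamma t$ crowded elements.*

*Proof.* Choose all values $\sigma_i(y)$ independently and uniformly. When the values on a set $S$ are exposed in a fixed order, call $\sigma_i(y)$ a *repeat* if it equals an earlier value of $\sigma_i$.

For (a), let $|S|=j$ with $1\le j\le2\gamma t$. There are $sj-|\Gamma(S)|$ repeats, and each value is a repeat with conditional probability at most $\gamma/256$. With $b=\lceil\gamma sj\rceil$, the set $S$ violates (a) with probability at most

$$\binom{sj}{b}\Big(\frac{\gamma}{256}\Big)^b\le\Big(\frac e{256}\Big)^b\le2^{-\gamma sj}\le k^{-6j}.$$

Summing over $S$ gives at most $\sum_{j\ge1}k^{-5j}\le1/31$.

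For (b), fix $E\subseteq S$ with $|S|\le2t$ and $|E|=j=\lfloor\gamma t\rfloor+1$. Expose the values on $S\setminus E$ first. If a cell contains at least two elements of $S$, then at least half of its elements from $E$ are repeats. So if all of $E$ is crowded in $S$, at least $sj/4$ of the $sj$ values on $E$ are repeats.

Each value is a repeat with conditional probability at most $2^{-8}$. This event therefore has probability at most $2^{sj}2^{-2sj}\le2^{-s\gamma t}\le k^{-6t}$. There are at most $k^{2t}2^{2t}\le k^{4t}$ pairs $(S,E)$, so (b) fails with probability at most $1/4$. Thus (a) and (b) hold together with positive probability. ∎

**LEMMA 16.** *Take the functions of Lemma 15 and a distribution $\nu$ on $Y$. Suppose $\nu(y)\le w(y)\le\nu(C)$ for every label $y$ and every cell $C$ containing it. Then $\sum_{y\in U}w(y)\le1+4\gamma$ whenever $|U|\le t$.*

*Proof.* We first show that

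$$\sum_{y\in E}w(y)\le\nu(E)+4\gamma\qquad\text{whenever }|E|\le\gamma t. \tag{10}$$

We may assume $E\neq\emptyset$. Enlarge $E$ by repeatedly adding a new label that has more than $2\gamma s$ cells meeting the current set. After $|E|$ additions we would have $2|E|$ labels meeting fewer than $s|E|+(1-2\gamma)s|E|$ cells, contrary to (a). So the process stops at a set $E'$ with $|E'|\le2\gamma t$, and every label outside $E'$ lies in at most $2\gamma s$ cells of $\Gamma(E')$.

Let $S_\lambda=\{y\in E':w(y)>\lambda\}$. Every cell of $\Gamma(S_\lambda)$ has mass greater than $\lambda$. By (a),

$$(1-\gamma)s\sum_{y\in E'}w(y)\le\int_0^\infty|\Gamma(S_\lambda)|\,d\lambda\le\sum_{C\in\Gamma(E')}\nu(C)\le s\,\nu(E')+2\gamma s.$$

Hence $\sum_{y\in E'}(w(y)-\nu(y))\le3\gamma/(1-\gamma)\le4\gamma$. All terms are nonnegative, so (10) follows.

Now enlarge $U$ by repeatedly adding a new label that has more than $s/2$ cells meeting the current set. Each added label is crowded in all later sets. Since $\lfloor\gamma t\rfloor+1\le t$, property (b) rules out $\lfloor\gamma t\rfloor+1$ additions. So the process stops at a set $W$ with $|W|\le2t$, and every label outside $W$ lies in at most $s/2$ cells of $\Gamma(W)$.

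Let $E$ be the set of labels crowded in $W$. By (b), $|E|\le\gamma t$. Each $y\in W\setminus E$ has at least $s/2$ cells that contain no other element of $W$, and each such cell $C$ satisfies $w(y)\le\nu(y)+\nu(C\setminus W)$. These cells are different for different $y$. Averaging over them and summing over $y$ gives

$$\sum_{y\in W\setminus E}w(y)\le\nu(W\setminus E)+\frac2s\sum_{C\in\Gamma(W)}\nu(C\setminus W)\le\nu(W\setminus E)+\nu(Y\setminus W)=1-\nu(E).$$

Adding (10) bounds the sum over $W$, and hence over $U$, by $1+4\gamma$. ∎

*Proof of Theorem 8.* Let $t^*$ be the power of two with $2/\beta\le t^*<4/\beta$. For each $t=1,2,4,\dots,t^*$, apply Lemma 15 with $\gamma=\beta t/16<1/4$. Let $\Psi$ consist of the indicators of all the resulting cells. Each scale contributes

$$512t\left\lceil\frac{96\log_2k}{\beta t}\right\rceil=O(\beta^{-1}\log k)$$

cells, and there are $O(\log(1/\beta))$ scales.

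For any $\nu$, the function $w(y)=\min\{\nu(\psi=1):\psi\in\Psi,\ \psi(y)=1\}$ meets the hypothesis of Lemma 16 at every scale. If $1\le|U|\le t^*$, the scale with $|U|\le t<2|U|$ gives $\sum_{y\in U}w(y)\le1+\beta|U|/2$. If $|U|>t^*$, averaging over the subsets of size $t^*$ gives

$$\sum_{y\in U}w(y)\le\frac{|U|}{t^*}\Big(1+\frac{\beta t^*}4\Big)\le\beta|U|.$$

This proves (9).

Finally, take any $p$ and any channel $\mu$, and let $\nu=\sum_yp(y)\mu_y$. The mappings are $\{0,1\}$-valued, so the vector of Lemma 2 is $\theta'_\psi=\nu(\psi=1)$. If $\psi(y)=1$, then $\mu_y(y)\le\mu_y(\psi=1)\le\theta'_\psi+V(\mu_y,\theta')$. Thus $\mu_y(y)\le w(y)+V(\mu_y,\theta')$. By (9),

$$\sum_yp(y)w(y)=\int_0^{\max p}\ \sum_{y:\,p(y)>\lambda}w(y)\,d\lambda\le\max_yp(y)+\beta.$$

Together with Lemma 2, this gives $\sum_yp(y)\mu_y(y)\le\max_yp(y)+\beta+2D(p,\mu)$, which is (2) with $\alpha=1$ and $H=2$. In particular $\mathrm{gap}(\Psi)\le\beta<1/2$, so $\Psi$ is a distinguisher by Theorem 5. ∎
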